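# Entrainment and contraction are undecidable for globally exponentially stable cubic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A globally exponentially stable system $\dot x=f(x)$ need not entrain when a periodic input is added to its right-hand side, and one would like a test that identifies the systems that do. We show that no algorithmic test exists. In a certain fixed dimension, among cubic vector fields with integer coefficients satisfying $x^Tf(x)\le-|x|^2$, no algorithm can even separate those that are contractive in some norm from those that fail to entrain. Every property between contraction and entrainment is therefore undecidable. For quadratic fields satisfying the same inequality, entrainment is decidable. The proof rests on an exact entrainment criterion for real analytic fields satisfying this inequality, and on a construction showing that exponential stability of continuous-time linear systems under arbitrary switching is undecidable.

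## I. INTRODUCTION

A system entrains if every periodic input drives all of its solutions to one periodic solution with the period of the input. The usual way to prove entrainment is to find a metric or a norm in which the system contracts [2], [3]. Duvall and Sontag [1] showed that global exponential stability (GES) of $\dot x=f(x)$ does not make $\dot x=f(x)+u$ entrain. They also showed that a Riemannian metric which is contracted under every constant input has to be constant. Their paper ends by raising the question of further conditions under which a GES system entrains.

For polynomial $f$, their rigidity theorem makes Riemannian contraction decidable, since only one constant matrix has to be found. One might hope for a broader decidable condition that covers non-Euclidean norms too. Our main result, Theorem 3, rules this out. For cubic GES systems in a certain fixed dimension, *every decidable sufficient condition for entrainment misses some system that is contractive in a constant norm*. In particular, entrainment, contractivity in some norm, and incremental stability are all undecidable. As in [1], inputs act on every coordinate, and GES means Euclidean decay without overshoot. In this setting degree three is the lowest degree for which entrainment is undecidable.

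Two steps of the proof have independent interest. Theorem 1 says that a real analytic GES system entrains exactly when it is a cascade of systems that are non-expansive in constant norms. Theorem 2 says that exponential stability under arbitrary switching is undecidable in continuous time, for a fixed number of rational matrices of a fixed size.

The closest earlier results are the following. Korda [4] proved that Lyapunov stability of polynomial vector fields is undecidable, and Shevchenko, Liu and Liu [5] proved the same for global asymptotic stability of homogeneous ones. Those theorems concern the unforced system, whose stability is here certified in advance by $|x|^2$. Blondel and Tsitsiklis [6] proved that one cannot decide whether the joint spectral radius of a finite set of matrices is at most one. That is a non-strict, discrete-time property, whereas contraction requires strict decay in continuous time. For the latter problem, the strongest earlier result known to us is NP-hardness [7]. On the positive side, Karafyllis and Krstic [8] showed that input-to-state stability and local exponential stability give entrainment to sufficiently small inputs.

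## II. BACKGROUND AND NOTATION

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and consider
$$\dot x=f(x)+u(t),\qquad x,\,u(t)\in\mathbb R^n,\tag{1}$$
where $f$ is continuously differentiable and $u$ is measurable and bounded.

**Definition 1.** The field $f$ *entrains* if, for every $T>0$ and every $T$-periodic input, (1) has a $T$-periodic solution $\bar x$ such that $x(t)-\bar x(t)\to0$ for every solution $x$.

**Definition 2.** The field $f$ is *GES* if $x^Tf(x)\le-\lambda|x|^2$ for some $\lambda>0$ and all $x$.

This is equivalent to the estimate $|x(t)|\le e^{-\lambda t}|x(0)|$ for unforced solutions used in [1]. It makes every ball about $0$ of radius at least $\|u\|_\infty/\lambda$ forward invariant for (1).

The logarithmic norm associated with a norm $\|\cdot\|$ is $\mu(A)=\lim_{h\to0^+}(\|I+hA\|-1)/h$. It is subadditive and positively homogeneous, and $\mu(A)\le\|A\|$. Moreover, $\mu(A)\le c$ if and only if $\|e^{tA}\|\le e^{ct}$ for all $t\ge0$.

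**Definition 3.** The field $f$ is *contractive* if there are a norm and $c>0$ with $\mu(Df(x))\le-c$ for all $x$. It is *non-expansive* if this holds with $c=0$.

In either case, two solutions with the same input satisfy $\|x(t)-\tilde x(t)\|\le e^{-ct}\|x(0)-\tilde x(0)\|$. The same estimate holds for time-dependent fields [3].

**Definition 4.** For a set $\mathcal A$ of square matrices, let $\mathcal S_t(\mathcal A)$ consist of all products $e^{t_lA_l}\cdots e^{t_1A_1}$ with $A_j\in\mathcal A$, $t_j\ge0$ and $\sum t_j=t$. Put
$$\mathcal S(\mathcal A)=\bigcup_{t\ge0}\mathcal S_t(\mathcal A),\qquad g_{\mathcal A}(t)=\sup\{|X|:X\in\mathcal S_t(\mathcal A)\}.$$
A finite set $\mathcal A$ is *stable under switching* if $g_{\mathcal A}$ decays exponentially.

Since $g_{\mathcal A}$ is submultiplicative, this holds as soon as $g_{\mathcal A}(t_0)<1$ for some $t_0$. We need two standard facts about $\dot y=A(t)y$, where $A(\cdot)$ is measurable with values in the convex hull of a finite set $\mathcal A$. Weak-\* convergence of the coefficients, together with convergence of the initial states, gives locally uniform convergence of solutions. Also, on a bounded interval every such $A(\cdot)$ is a weak-\* limit of piecewise constant functions with values in $\mathcal A$.

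We use the following published theorems.

1. *Hooper* [9]. A Turing machine is *immortal* if it runs forever from some state and some two-sided infinite tape inscription, and *mortal* otherwise. Mortality is undecidable.
2. *Davis–Putnam–Robinson–Matiyasevich (DPRM)* [10]. Every recursively enumerable subset of $\mathbb N^j$ is the set of parameters for which one fixed integer polynomial has a zero in natural numbers. The same holds with integer zeros.
3. *Kleene's recursion theorem* [11]. From a program with one input one can compute the index $\nu$ of an input-free program that behaves as the first program does on input $\nu$.
4. *Tarski* [12]. The first-order theory of the ordered field $\mathbb R$ is decidable.
5. *Berger–Wang* [13]. If $\Sigma$ is a bounded set of matrices and the supremum of the norms of products of $l$ elements of $\Sigma$ grows exponentially in $l$, then some finite product has spectral radius greater than one.

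## III. WHICH ANALYTIC GES SYSTEMS ENTRAIN

**Theorem 1.** Let $f$ be real analytic and GES. The following are equivalent.

(a) $f$ entrains.

(b) Every element of $\mathcal S(\{Df(x):x\in\mathbb R^n\})$ has spectral radius at most one.

(c) In suitable orthonormal coordinates, grouped into blocks $x_1,\dots,x_r$, the field is a cascade $f_i=f_i(x_1,\dots,x_i)$, and each block has a norm in which $\mu(\partial f_i/\partial x_i)\le0$ everywhere.

(d) For every bounded input, the difference of any two solutions tends to zero.

The main point is (c)$\Rightarrow$(d); the other implications use standard arguments. Analytic continuation has been used in a related way for unforced systems and polyhedral norms [14], [15].

*Proof.* (a)$\Rightarrow$(b). Suppose that $e^{t_lDf(x^l)}\cdots e^{t_1Df(x^1)}$ has spectral radius greater than one. Consider the periodic step function that takes the value $x^j$ for time $t_j$. Approximate it in $L^1$ by uniformly bounded smooth periodic curves $\bar x$. Each of these solves (1) for the input $u=\dot{\bar x}-f(\bar x)$.

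For a close enough approximation, the period map has an eigenvalue outside the unit circle at its fixed point $\bar x(0)$. By the center-stable manifold theorem [16, Theorem III.7], the points whose forward orbits stay near $\bar x(0)$ lie in a submanifold of positive codimension. The period map is a diffeomorphism onto its image, so the set of points attracted to $\bar x(0)$ has measure zero. Under (a) it would be all of $\mathbb R^n$.

(b)$\Rightarrow$(c). Take a maximal chain of subspaces invariant under every $Df(x)$, and orthonormal coordinates adapted to it. Then $f$ is a cascade. For each $i$, the $i$th diagonal blocks of the products in (b) form an irreducible semigroup $\mathcal S$ with bounded traces. Let $\mathfrak A$ be the algebra that it spans.

If $\mathcal S$ were unbounded, a limit of normalized elements would give $0\ne X\in\mathfrak A$ with $\operatorname{tr}(XY)=0$ for all $Y\in\mathfrak A$. All positive powers of $XY$ would then have trace zero, so $XY$ would be nilpotent. Choose $v$ with $Xv\neq0$. Irreducibility gives $Y\in\mathfrak A$ with $YXv=v$, so $XY$ fixes $Xv$, a contradiction. Hence $\|v\|=\sup_{X\in\mathcal S}|Xv|$ is a norm with the required property.

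(c)$\Rightarrow$(d). Fix $i$, and write $y=x_i$ and $z=(x_1,\dots,x_{i-1})$. The GES inequality at $(z,y,0,\dots,0)$ gives
$$y^Tf_i(z,y)\le-\lambda|y|^2+C(z),\tag{2}$$
with $C$ continuous. Given a continuous $z(\cdot)$ and a bounded $v(\cdot)$, let $\phi$ be the time-$\tau$ map of $\dot y=f_i(z(t),y)+v(t)$. By (2), there is $\tau>0$, depending only on $\lambda$ and the norm of the block, such that
$$\|\phi(y)\|\le\tfrac12\|y\|+\text{const}.\tag{3}$$
The map $\phi$ is $1$-Lipschitz in this norm. It is also real analytic, by analytic dependence on initial conditions.

We claim that $\phi$ strictly decreases every nonzero distance. Otherwise there are $y$, $\delta\neq0$ and a functional $\xi$ of norm one with $\xi(\phi(y+\delta)-\phi(y))=\|\delta\|$. The function $s\mapsto\xi(\phi(y+s\delta))$ is $\|\delta\|$-Lipschitz and increases by $\|\delta\|$ on $[0,1]$. It is therefore affine with slope $\|\delta\|$ on $[0,1]$, and by analyticity on all of $\mathbb R$. This contradicts (3).

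Now let $x,\tilde x$ be solutions with the same input. Suppose inductively that the differences of their first $i-1$ blocks tend to zero, but that $\delta_*=\limsup\|x_i-\tilde x_i\|>0$. Choose $t_k\to\infty$ so that this distance at time $t_k+\tau$ tends to $\delta_*$. Along a subsequence, the translates of both solutions by $t_k$ converge uniformly on $[0,\tau]$, and those of $u$ converge weak-\*. The two limiting $i$th blocks solve the same equation. Their distance is at most $\delta_*$ at time $0$ and equals $\delta_*$ at time $\tau$, contradicting the claim.

(d)$\Rightarrow$(a). Brouwer's theorem on an invariant ball gives a $T$-periodic solution, and by (d) it attracts all others. ∎

Both hypotheses matter. A smooth nonincreasing scalar GES field can be constant on an interval, and then it does not entrain. The analytic field $(-x_1,-(1-x_1)^2x_2)$ satisfies (c) and is exponentially stable with overshoot, but the input $(1,0)$ produces a line of equilibria.

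## IV. COMPUTATION IN SWITCHED LINEAR SYSTEMS

We build two families of finite sets of matrices. The first never grows, and it decays exactly when a given machine is mortal. The second never decays, and it grows exponentially exactly when a given program halts.

### A. From machines to differential inequalities

The next lemma combines the use of Hooper's theorem in [17] with a two-phase clock of the kind used in [18]. The DPRM theorem keeps the dimension fixed.

**Lemma 1.** There are fixed integers $d,r$ and $\Delta\ge2$ with the following property. From a Turing machine $\mathsf M$ one can compute rational polynomials $P_1,\dots,P_r$ in $(z,w)\in\mathbb R^d\times\mathbb R^d$, of degree at most $\Delta$ and affine in $w$, such that $\mathsf M$ is immortal if and only if some Lipschitz curve $z:[0,\infty)\to\mathbb R^d$ satisfies, almost everywhere,
$$z,\dot z\in[-1,1]^d,\qquad P_j(z,\dot z)\ge0\quad(1\le j\le r).\tag{4}$$
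For every $\mathsf M$, at least one pair $(z,\dot z)$ satisfies (4).

*Proof.* *Step 1: real stacks.* Include the scanned symbol in the state, and regard the two sides of the tape as stacks. Number the states, and number the symbols $1,\dots,s$. The machine becomes a finite list of rules $(q,q',\alpha,\beta,\epsilon)\in\mathbb N^5$. A rule passes from state $q$ to state $q'$, pushes $\alpha$ on one stack and pops $\beta$ from the other. The value $\epsilon\in\{0,1\}$ gives the direction.

Put $b=2s+2$. Let a rule act on numbers $\xi,\eta\in[0,1]$, producing $\xi',\eta'\in[0,1]$, through
$$\begin{aligned}b\xi'&=\xi+2\alpha,& b\eta&=\eta'+2\beta&&(\epsilon=0),\\ b\eta'&=\eta+2\alpha,& b\xi&=\xi'+2\beta&&(\epsilon=1).\end{aligned}\tag{5}$$
An infinite run of $\mathsf M$ gives an infinite sequence of such actions, if the stack $\alpha_1\alpha_2\cdots$ is encoded by $\sum_k2\alpha_kb^{-k}$.

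Conversely, consider an infinite sequence of actions with matching states. The intervals $[2\alpha,2\alpha+1]$ are disjoint. Hence a pop returns the last symbol pushed on that stack and not yet popped, if there is one, and restores the value held before that push. The remaining pops prescribe an initial tape, on which the sequence is a run of $\mathsf M$.

*Step 2: a description of fixed size.* By DPRM there is a fixed polynomial $Q(\mathsf M,a)$, with $a\in\mathbb N^h$, such that the rules of $\mathsf M$ are exactly the first five entries of its zeros. By searching, compute an integer $R\ge1$ such that every rule comes from a zero in $[0,R]^h$. Let
$$\Omega=[0,R]\times[0,1]^2\times[0,R]^h,$$
with points $c=(q,\xi,\eta,a)$. Call $(c,c')\in\Omega^2$ a *step* in either of two cases:

- *Increment:* one entry of $a$ increases by $1$, and nothing else changes.
- *Execution:* $Q(\mathsf M,a)=0$, $a'=0$, $q=a_1$, $q'=a_2$, $a_5\in\{0,1\}$, and (5) holds with $(\alpha,\beta,\epsilon)=(a_3,a_4,a_5)$.

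The steps are the zeros in $\Omega^2$ of a polynomial $G\ge0$ of fixed degree, namely a product of $h+2$ sums of squares.

At most $hR$ increments can occur consecutively, and after one execution the vector $a$ is always integral. Thus an infinite chain of steps eventually executes an infinite sequence of rules of $\mathsf M$. Conversely, any rule can be prepared from $a=0$ by increments. An infinite chain therefore exists if and only if $\mathsf M$ is immortal.

*Step 3: continuous time.* Compute an integer $L$ that is at least twice the maxima of $G$ and of $|c-c'|^2$ on $\Omega^2$. Use the variables $(\gamma,\sigma_+,\sigma_-,c,c')$, write $\sigma=\sigma_+-\sigma_-$, and impose
$$\begin{gathered}\sigma_\pm\ge0,\quad\sigma_+\sigma_-=0,\quad\gamma^2+\sigma^2=1,\quad\dot\gamma=-\sigma,\quad\dot\sigma=\gamma,\\ c,c'\in\Omega,\qquad\sigma_+\dot c'=0,\qquad\sigma_-\dot c=0,\\ G(c,c')\le L(1-\gamma),\qquad|c-c'|^2\le L(1+\gamma).\end{gathered}\tag{6}$$
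After a shift of time, any solution has $\gamma=\cos t$ and $\sigma=\sin t$. At $t=2\pi k$ the pair $(c,c')$ is a step. During the next half period $c'$ is constant, and at its end $c=c'$. During the following half period $c$ is constant. So $c(2\pi(k+1))=c'(2\pi k)$, and we obtain an infinite chain.

Conversely, let $c_0,c_1,\dots$ be an infinite chain. Start the $k$th period at $(c,c')=(c_k,c_{k+1})$. Move $c$ linearly to $c_{k+1}$ during the phase $[\pi/3,2\pi/3]$, and move $c'$ linearly to $c_{k+2}$ during $[4\pi/3,5\pi/3]$. Then $G=0$ when $\gamma>1/2$, and $c=c'$ when $\gamma<-1/2$. Hence (6) holds, and all coordinates and their derivatives are bounded by $R$.

Divide the variables by $R$, and write each equation as two inequalities, to obtain (4). For the last assertion, take $\sigma_+=1$, $\dot\gamma=-1$, and all other entries zero in (6). ∎

### B. Stability under switching is undecidable

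When a switched system has a non-strict quadratic Lyapunov function, its stability is an observability question for a bilinear system [19]. We arrange that the unobservable motions are the solutions of (4).

**Lemma 2.** From $\mathsf M$ one can compute a list $\mathcal A_{\mathsf M}$ of rational matrices, whose number and size do not depend on $\mathsf M$, all satisfying $A+A^T\le0$. If $\mathsf M$ is immortal, then $g_{\mathcal A_{\mathsf M}}\equiv1$. If $\mathsf M$ is mortal, then $\mathcal A_{\mathsf M}$ is stable under switching.

*Proof.* Introduce a parameter $p_m$ for each monomial $m(z,w)$ of total degree at most $\Delta$ and of degree at most one in $w$. Replacing each $m$ by $p_m$ turns $P_j$ into a linear form $\ell_j(p)$. Define the polytope
$$\Pi=\{p:\ p_1=1,\ \ |p_m|\le1\text{ for all }m,\ \ \ell_j(p)\ge0\text{ for all }j\},$$
where $p_1$ belongs to the constant monomial. It is nonempty by Lemma 1.

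For $y=(y_0,\dots,y_d)$, let $L(p)y$ be the vector with entries
$$p_{z_im}\,y_0-p_m\,y_i\qquad(1\le i\le d,\ \deg m<\Delta).$$
Suppose that $p\in\Pi$, $y\ne0$ and $L(p)y=0$. The entries with $m=1$ give $|y_i|\le|y_0|$, so $y_0\neq0$. Put $z_i=y_i/y_0$ and $w_i=p_{w_i}$. Induction on the degree then gives
$$p_m=m(z,w)\quad\text{for every }m.\tag{7}$$

Write $\hat z=(1,z)$ and $\hat w=(0,w)$. Let $S(p)$ be the skew-symmetric matrix obtained from $\hat w\hat z^T-\hat z\hat w^T$ by replacing monomials with parameters. When (7) holds,
$$S(p)\hat z=(1+|z|^2)\hat w-(z^Tw)\hat z.\tag{8}$$
Define a matrix, affine in $p$ and acting on pairs $(y,v)$, by
$$A(p)=\begin{pmatrix}S(p)&-L(p)^T\\ L(p)&-I\end{pmatrix}.$$
Let $\mathcal A_{\mathsf M}$ list its values at the vertices of $\Pi$. The dimension of the parameter space and the number of inequalities are fixed, so the number of vertices is bounded. Repeating matrices makes the length of the list constant. For every measurable $p(t)\in\Pi$, solutions satisfy
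$$\tfrac{d}{dt}\big(|y|^2+|v|^2\big)=-2|v|^2.\tag{9}$$
In particular $g_{\mathcal A_{\mathsf M}}\le1$.

Suppose that $\mathsf M$ is immortal. Take a solution $z(\tau)$ of (4), put $w=dz/d\tau$, and change time by $d\tau/dt=1+|z|^2$. Define $p(t)\in\Pi$ by (7), and put $y=\hat z/|\hat z|$. Then $L(p)y=0$, and $\dot y=S(p)y$ by (8). So $(y,0)$ is a solution of constant norm. Approximating $p$ by vertex-valued step functions gives $g_{\mathcal A_{\mathsf M}}\equiv1$.

Conversely, suppose that $g_{\mathcal A_{\mathsf M}}\equiv1$. For each $k$, choose a switched solution with initial norm $1$ and with norm at least $1-1/k$ at time $k$. A weak-\* limit gives a measurable $p(t)\in\Pi$ and a solution of constant norm on $[0,\infty)$. By (9), $v\equiv0$. Hence $L(p)y=0$ and $\dot y=S(p)y$ almost everywhere.

The inequalities $|y_i|\le|y_0|$ hold for all $t$ by continuity, so $z_i=y_i/y_0$ is Lipschitz. By (7) and (8), almost everywhere we have $z,w\in[-1,1]^d$, $P_j(z,w)\ge0$ and $\dot z=(1+|z|^2)w$. The same time change produces a solution of (4), so $\mathsf M$ is immortal. For mortal $\mathsf M$ we therefore have $g_{\mathcal A_{\mathsf M}}(t_0)<1$ for some $t_0$. ∎

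Hooper's theorem now gives the following.

**Theorem 2.** There are fixed $k$ and $N$ for which it is undecidable whether $k$ given rational $N\times N$ matrices are stable under switching, even if each satisfies $A+A^T\le0$.

### C. Growth from a halting computation

The next lemma combines Richardson's passage from integer to real unknowns [20] with a rank-one reset of the kind used in [6].

**Lemma 3.** From the index $\nu$ of an input-free program one can compute a list $\mathcal B_\nu$ of rational matrices, whose number and size do not depend on $\nu$, with the following properties. If $\nu$ does not halt, then $g_{\mathcal B_\nu}\le1.01$. If $\nu$ halts, then some element of $\mathcal S(\mathcal B_\nu)$ has spectral radius greater than one.

*Proof.* By DPRM, fix an integer polynomial $H(\nu,a)$, of degree $D\ge1$ in $a$, that has a zero $a\in\mathbb Z^h$ exactly when $\nu$ halts. For $s=(s_0,\dots,s_h)$, let $\tilde H(s)=s_0^DH(\nu,s_1/s_0,\dots,s_h/s_0)$, which is a polynomial. Compute an integer $\kappa\ge2$ such that, for every $s$, $|\nabla\tilde H|\le\frac\kappa2(1+|s|^2)^D$ on the unit ball about $s$. Set
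$$F(s)=s_0^2\Big[1-\tilde H(s)^2-(s_0-3)^2-\kappa^2(1+|s|^2)^{2D}\sum_i\sin^2s_i\Big].$$
Then $F(0)=0$. If $H(\nu,a)=0$ with $a$ integral, then $F(\pi,\pi a)>0$.

Conversely, suppose that $F(s)>0$. The nearest point $\pi j$ of $\pi\mathbb Z^{h+1}$ satisfies
$$|s-\pi j|<\frac{2}{\kappa(1+|s|^2)^D}\le1.$$
Since $|s_0-3|<1$, we have $j_0=1$. Since $|\tilde H(s)|<1$, we have $|\tilde H(\pi j)|<2$. But $\tilde H(\pi j)=\pi^DH(\nu,j_1,\dots,j_h)$ is an integer multiple of $\pi^D$, so it vanishes. Thus $F$ takes a positive value exactly when $\nu$ halts.

Let $\omega(s)$ list the monomials of degree at most $4D+4$ in the $s_i$, $\cos s_i$ and $\sin s_i$. Then $\partial\omega/\partial s_i=E_i\omega$ for integer matrices $E_i$, and $F=\ell^T\omega$ for an integer vector $\ell$. Choose an integer $\theta\ge\max_i|E_i|$ and a rational $\varepsilon>0$ with $\varepsilon|\omega(0)|\le1/10$ and $\varepsilon|\ell|\le1/10$. Put
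$$\mathbf a=(1,\varepsilon\omega(0)),\qquad\mathbf b=(1,\varepsilon\ell),\qquad J=\mathbf a\mathbf b^T.$$
Let $\mathcal B_\nu$ consist of $J-I$ and the matrices $B_i^\pm=\operatorname{diag}(0,\pm E_i-\theta I)$. Since $F(0)=0$, we have $J^2=J$, and hence
$$e^{t(J-I)}=e^{-t}I+(1-e^{-t})J.\tag{10}$$
Every $X\in\mathcal S_t(\{B_i^\pm\})$ satisfies $|X|\le1$ and
$$\mathbf b^TX\mathbf a=1+\varepsilon^2e^{-\theta t}F(s)\in[0.99,1.01].\tag{11}$$
Here $s_i$ is the time spent in $B_i^+$ minus the time spent in $B_i^-$, so every $s$ occurs.

If $\nu$ does not halt, the numbers (11) lie in $[0,1]$. Every product $X_0JX_1J\cdots JX_l$ then has norm at most $|\mathbf a||\mathbf b|\le1.01$. By (10), each element of $\mathcal S(\mathcal B_\nu)$ is a convex combination of such products.

If $\nu$ halts, some $JX$ has the eigenvalue $\mathbf b^TX\mathbf a>1$. By (10), $e^{t(J-I)}X$ has spectral radius greater than one for large $t$. ∎

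## V. LOSING DECIDABILITY

### A. From matrices to cubic GES systems

**Lemma 4.** From a list $\mathcal C=(C_1,\dots,C_k)$ of integer $N\times N$ matrices one can compute a cubic field $f$ on $\mathbb R^{k+N}$, with integer coefficients and $x^Tf(x)\le-|x|^2$, such that:

(a) If $g_{\mathcal C}(t)\le1.1\,e^{-ct}$ for some $c\ge0$ and all $t\ge0$, then $f$ is non-expansive, and it is contractive if $c>0$.

(b) If some element of $\mathcal S(\mathcal C)$ has spectral radius greater than one, then $f$ does not entrain.

*Proof.* Write $x=(p,y)\in\mathbb R^k\times\mathbb R^N$ and $s=\sum_ip_i$. Choose an integer $\Gamma\ge\max_i|C_i|$, put $K=(\Gamma+2k)^2$, and define
$$C(p)=\sum_ip_i^2C_i-2(1-s)^2I,\qquad f(p,y)=\begin{pmatrix}-K(1+|p|^2)\,p\\ C(p)y-|y|^2y\end{pmatrix}.\tag{12}$$
Since $2(1-s)^2\ge1-2s^2\ge1-2k|p|^2$,
$$y^TC(p)y\le-|y|^2+\sqrt K\,|p|^2|y|^2\le-|y|^2+K|p|^4+|y|^4.$$
This gives $x^Tf(x)\le-|x|^2$.

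Let $\mathbf e_i$ be the $i$th basis vector of $\mathbb R^k$. The Jacobian at $(\mathbf e_i,0)$ is block diagonal, with lower block $C_i$. Part (b) therefore follows from Theorem 1.

For (a), define
$$\|y\|=\sup\{e^{ct}|Xy|:\ t\ge0,\ X\in\mathcal S_t(\mathcal C)\}.$$
Then $|y|\le\|y\|\le1.1|y|$ and $\mu(C_i)\le-c$. Consequently
$$\mu(C(p))\le-c|p|^2-2(1-s)^2\le-c_1$$
for a constant $c_1\ge0$, which can be taken positive if $c>0$.

The Jacobian of $-|y|^2y$ is $|y|^2(2O-3I)$, where $O$ is the orthogonal projection onto $y^\perp$. Since $\|O\|\le1.1$, its logarithmic norm is at most $-0.8|y|^2$. The Jacobian of the first component of $f$ has Euclidean logarithmic norm at most $-(1+|p|^2)$. Finally, for some constant $\beta>0$,
$$\|\partial_p(C(p)y)\,\xi\|\le\beta\sqrt{1+|p|^2}\;|y|\,|\xi|.$$

Use the norm $V(\xi,\eta)=(\beta^2|\xi|^2+\|\eta\|^2)^{1/2}$. Along the linear system with matrix $Df(p,y)$, the upper right derivative of $V^2/2$ is at most
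$$-\beta^2(1+|p|^2)|\xi|^2-(c_1+0.8|y|^2)\|\eta\|^2+\beta\sqrt{1+|p|^2}\,|y|\,|\xi|\,\|\eta\|.$$
The last term is at most $\frac12\beta^2(1+|p|^2)|\xi|^2+\frac12|y|^2\|\eta\|^2$. The whole expression is thus at most $-\min(c_1,\frac12)V^2$, which proves (a). ∎

### B. No algorithm separates contraction from loss of entrainment

Let $\mathcal F_n$ be the class of polynomial fields on $\mathbb R^n$, of degree at most three and with integer coefficients, that satisfy $x^Tf(x)\le-|x|^2$. Membership in $\mathcal F_n$ is decidable by Tarski's theorem.

**Theorem 3.** There is a dimension $n$ for which the following hold.

(a) No algorithm halts on every $f\in\mathcal F_n$, accepts every contractive $f$, and rejects every $f$ that does not entrain.

(b) The set of $f\in\mathcal F_n$ that do not entrain is recursively enumerable, and the halting problem is many-one reducible to it.

*Proof.* For a machine $\mathsf M$ and a program $\nu$, let
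$$\mathcal C=\{A\otimes I+I\otimes B:\ A\in\mathcal A_{\mathsf M},\ B\in\mathcal B_\nu\}.$$
Taking common refinements of switching times shows that $\mathcal S_t(\mathcal C)$ consists exactly of the matrices $X\otimes Y$ with $X\in\mathcal S_t(\mathcal A_{\mathsf M})$ and $Y\in\mathcal S_t(\mathcal B_\nu)$. Hence
$$g_{\mathcal C}=g_{\mathcal A_{\mathsf M}}\,g_{\mathcal B_\nu}.$$
Multiply $\mathcal C$ by a positive common denominator, which only rescales time, and apply Lemma 4. This gives a field $f_{\mathsf M,\nu}\in\mathcal F_n$, with $n$ independent of $\mathsf M$ and $\nu$. It has three properties.

1. *If $\nu$ does not halt, then $f_{\mathsf M,\nu}$ entrains.* Indeed $g_{\mathcal C}\le1.01$, so the field is non-expansive and Theorem 1 applies.

2. *If $\nu$ does not halt and $\mathsf M$ is mortal, then $f_{\mathsf M,\nu}$ is contractive.* For some $C_0,c_0>0$ and every $\alpha\in(0,1)$,
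$$g_{\mathcal C}(t)\le1.01\min(1,C_0e^{-c_0t})\le1.01\,C_0^\alpha e^{-\alpha c_0t}.$$
For small $\alpha$ the constant is below $1.1$, so Lemma 4(a) applies.

3. *If $\nu$ halts and $\mathsf M$ is immortal, then $f_{\mathsf M,\nu}$ does not entrain.* Here $g_{\mathcal C}=g_{\mathcal B_\nu}$, and Lemma 3 gives $\tau>0$ and $\rho>1$ with $g_{\mathcal C}(l\tau)\ge\rho^l$ for all $l$. Apply the Berger–Wang theorem to $\mathcal S_\tau(\mathcal C)$, and then Lemma 4(b).

Suppose that an algorithm as in (a) exists. Given $\mathsf M$, the recursion theorem lets us compute a program $\nu$ that constructs $f_{\mathsf M,\nu}$, runs the algorithm on it, and halts exactly when the algorithm accepts. Now run the algorithm on this field. If it accepts, then $\nu$ halts, and property 3 shows that $\mathsf M$ is mortal. If it rejects, then $\nu$ does not halt, and property 2 shows that $\mathsf M$ is immortal. This decides mortality, contrary to Hooper's theorem.

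For (b), fix an immortal $\mathsf M$. By properties 1 and 3, $f_{\mathsf M,\nu}$ fails to entrain exactly when $\nu$ halts. Finally, the spectral radius of a product in Theorem 1(b) is a continuous, computable function of the times and points involved. A violation of that condition is therefore found by enumerating rational times and points at increasing precision. ∎

**Corollary 1.** On this class $\mathcal F_n$, every property that follows from contractivity and implies entrainment is undecidable.

Besides contractivity and entrainment themselves, Theorem 1 shows that this covers non-expansiveness in some norm, incremental exponential or asymptotic stability under all bounded inputs, and incremental input-to-state stability.

## VI. GENERALIZATIONS AND COMMENTS

### A. Degree three cannot be lowered

**Proposition 1.** A GES polynomial field of degree at most two entrains if and only if, in suitable orthonormal coordinates, it is a cascade in which each $f_i$ is affine in $x_i$. For rational coefficients this is decidable in every dimension.

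*Proof.* Use the notation of (2). If $f_i(z,y)=A(z)y+h(z)$, then letting $|y|\to\infty$ in (2) gives $y^TA(z)y\le-\lambda|y|^2$. So Theorem 1(c) holds with Euclidean norms.

Conversely, take the cascade in Theorem 1(c). Write $\partial f_i/\partial y=A(z)+Q(y)$, where $Q$ is linear and $Q(y)y'=Q(y')y$. Replacing $y$ by large positive and negative multiples gives $\mu(\pm Q(y))\le0$. Thus each $e^{tQ(y)}$ is an isometry of the norm. The group of linear isometries is compact, so it preserves an inner product. The trilinear form $\langle Q(y)y',y''\rangle$ is then symmetric in its first two arguments and skew in its last two, which forces it to vanish.

For each of the finitely many choices of block sizes, the existence of such coordinates is a first-order statement. Tarski's theorem applies. ∎

### B. Bounded inputs and bounded state sets

Theorem 3 places no bound on inputs or states. Each of the two individual problems remains undecidable when a bound is imposed.

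**Proposition 2.** For each of the following questions there is a fixed $n$ such that the question is undecidable on $\mathcal F_n$.

(a) Does $f$ entrain to all periodic inputs with $\|u\|_\infty\le1$?

(b) Is there a norm in which $\mu(Df(x))<0$ whenever $|x|\le1$?

*Proof.* (a) Apply (12) to the list consisting of $C_1=0$ and the matrices of $\mathcal B_\nu$, with denominators cleared. If $\nu$ does not halt, then $f$ entrains by Lemma 4(a) and Theorem 1.

If $\nu$ halts, take a product $X=e^{t_lC_{i_l}}\cdots e^{t_1C_{i_1}}$, with all $i_j\ge2$, whose spectral radius exceeds one. Choose smooth periodic functions $\psi_2,\dots,\psi_k$ made of $l$ successive disjoint bumps per period. The $j$th bump belongs to $\psi_{i_j}$, and its square has integral $t_j$. Put
$$p_i(t)=\varepsilon\psi_i(\varepsilon^2t)\quad(i\ge2),\qquad p_1=1-\sum_{i\ge2}p_i.$$
The curve $(p(t),0)$ is a periodic solution for an input that tends uniformly to $(2K\mathbf e_1,0)$ as $\varepsilon\to0$. The lower block of its monodromy matrix is exactly $X$. As in the proof of Theorem 1, the system does not entrain to this input. It follows that the field $f(3Kx)/(3K)\in\mathcal F_n$ has the property in (a) exactly when $\nu$ does not halt.

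(b) Apply (12) to $\mathcal A_{\mathsf M}$, with denominators cleared. If $\mathsf M$ is mortal, then $f$ is contractive, by the estimate in property 2 above. Conversely, a norm as in (b), restricted to the $y$-space and used at the points $(\mathbf e_i,0)$, gives $\mu(C_i)<0$ for all $i$. Then $\mathcal A_{\mathsf M}$ is stable under switching, so $\mathsf M$ is mortal. ∎

### C. Riemannian metrics and other certificates

By [1, Theorem 2], uniform contraction of (1) in one Riemannian metric, for all constant inputs, amounts to the existence of a constant matrix $M>0$ and a number $\beta>0$ with
$$Df(x)^TM+MDf(x)\le-\beta M\quad\text{for all }x.$$
For polynomial $f$ with rational coefficients, Tarski's theorem decides this. It also decides, for any given $m$, whether $f$ is contractive in a norm whose unit ball is defined by at most $m$ polynomial inequalities of degree at most $m$. By Theorem 3, no computable bound $m=m(f)$ suffices for all contractive fields in the class of that theorem.

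## VII. CONCLUSION AND FUTURE DIRECTIONS

For real analytic GES systems with unrestricted additive inputs, entrainment is equivalent to non-expansiveness of each stage of a cascade. This condition can be decided for quadratic fields. For cubic fields in a certain fixed dimension, no property between contraction and entrainment can be decided.

The dimension obtained here is large, and we have not estimated it. It would be useful to know the smallest one, and whether two matrices suffice in Theorem 2. Lemma 2 relies on fast switching to produce convex combinations of matrices, so it does not settle the discrete-time problem of deciding whether a joint spectral radius is less than one.
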